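\documentclass[twoside,11pt]{article}
\usepackage{amssymb,amsmath,times}
\usepackage[round]{natbib}

\newcommand{\BlackBox}{\rule{1.5ex}{1.5ex}}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\BlackBox\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\f}{\mathbf{f}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\W}{{\mathbf{W}}}
\newcommand{\hf}{\hat{f}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\anc}{{\rm A}}
\newcommand{\des}{{\rm D}}
\newcommand{\num}{{\rm num}}
\newcommand{\depth}{{\rm depth}}
\newcommand{\idm}{{\rm I}}
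\newcommand{\op}{{\rm op}}
\newcommand{\Diag}{\mathop{\rm Diag}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\mysec}[1]{Section~\ref{sec:#1}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}

\title{A Short Proof of Hull Consistency \\ for Hierarchical Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider kernel selection by hierarchical kernel learning, where the kernels are indexed by a very large directed acyclic graph and may have infinite-dimensional feature spaces. We give a short proof of the non-asymptotic hull consistency theorem of \citet{bach09}. Our approach is to measure all errors in the norm of a single empirical ridge operator. In this norm the optimality conditions are linear up to a cubic remainder, so that convexity and three tail bounds finish the argument, with no Hessian estimate and no trace-norm concentration. Moreover, we show by examples that the original statement is false as printed, in four separate respects. The theorem we prove is amended in these four places and keeps all of the original exponents; in particular, the number of irrelevant variables may be exponential in the sample size.
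\end{abstract}

\section{Introduction}

Sparsity-inducing norms select the right variables when the relevant and the irrelevant ones are not too correlated. For the Lasso, this is made precise by the irrepresentable condition \citep{zhaoyu,wainwright}, and similar results hold for overlapping groups and other structured penalties in finite dimension \citep{jenatton,lee}. The usual proof solves the problem on the relevant variables, inverts their covariance matrix, and checks that no other variable enters.

With kernels, covariance operators are compact and have no bounded inverse. \citet{bach08a} nevertheless obtained asymptotic selection consistency for multiple kernel learning \citep[see also][]{suzuki}, and \citet{guo} gave finite-sample bounds for functional regression with disjoint groups, Gaussian designs and an additional ridge penalty. Hierarchical kernel learning \citep{bach08b,bach09} combines infinite-dimensional groups with the overlapping penalties of \citet{cap}. Its main guarantee is Theorem~7 of \citet{bach09}, a finite-sample bound on the probability of selecting the wrong hull. The only proof we know of is the original one. It goes through two auxiliary ridge estimators, a lower bound on the Hessian obtained from Schur complements, concentration of covariance operators in the Hilbert--Schmidt and trace norms, and a system of seven sufficient conditions.

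In this paper, we give a simpler proof, which rests on two observations. First, take the ball of radius $r$ around the true predictor, in the norm of the empirical ridge operator with parameter $\mu$. On this ball, the gradient of the objective is affine up to a remainder of order $r^3/\mu$. With $r$ a small multiple of $\mu^{2/3}$, this one estimate both traps the reduced solution in the ball and shows that non-linear effects cannot make an irrelevant kernel enter. Second, in the dual norm, the noise has an exponential moment given by a determinant, and the Cauchy--Binet formula bounds its average over the design. Empirical degrees of freedom therefore never have to be concentrated. Beyond textbook facts, we use only Bernstein's inequality in Hilbert spaces.

We recall the estimator in \mysec{review} and state the theorem in \mysec{consistency}; the proof is in Appendix~\ref{app:proof}. The statement is not word for word that of \citet{bach09}, because that statement is false. We make four amendments, two of which only record what the original proof uses, and we show in \mysec{examples} that undoing any one of them gives a false statement.

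Several ingredients come from earlier work. The reduced problem followed by a dual check is the scheme of \citet{wainwright}. The ridge operator with weights frozen at the true predictor, the projected noise, and the counting of vertices by depth are taken from \citet{bach08a,bach09}. Trapping the minimizer of a convex function by inspecting a sphere is classical \citep[see, e.g.,][]{negahban}, and so is the use of Bernstein's inequality at a population ridge solution \citep{caponnetto}. Determinants play a similar role in self-normalized bounds \citep{abbasi} and for Gaussian processes \citep{seeger}, and the mean of a squared random determinant is an old computation \citep[see][]{vaart}.

\paragraph{Notation.}
All Hilbert spaces are real and separable. Their norms are written $\|\cdot\|$, and $\|\cdot\|_\op$ is the operator norm. Sets used as subscripts select blocks of vectors and operators, and $\Diag$ forms a block-diagonal operator. A family of scalars $t=(t_w)$ is identified with the operator $(x_w)\mapsto(t_wx_w)$.

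\section{Review of Hierarchical Kernel Learning}
\label{sec:review}

Let $V$ be a directed acyclic graph, finite or countable. The ancestors and descendants of $v$, including $v$ itself, form the sets $\anc(v)$ and $\des(v)$, and $\depth(v)$ is the length of a shortest path from a source to $v$. The \emph{hull} of $K\subset V$ is $\bigcup_{w\in K}\anc(w)$. Each vertex carries a weight $d_v>0$ and a feature map $\Phi_v$ with values in a Hilbert space $\F_v$. For $K\subset V$, we write
$$
\Omega_K(f_K)=\sum_{v\in K}d_v\|f_{\des(v)\cap K}\|,
\qquad
\Omega_K^\ast(y_K)=\sup_{\Omega_K(f_K)\leqslant1}\langle y_K,f_K\rangle,
$$
and $\Omega=\Omega_V$. Given i.i.d.~copies $(x_i,y_i)$, $i=1,\dots,n$, of $(X,Y)$, the estimator is any minimizer, among all $f$ with $\Omega(f)<\infty$, of
\begin{equation}
\label{eq:hkl}
J(f)=L(f)+\frac{\lambda}{2}\Omega(f)^2,
\quad
L(f)=\min_{b\in\rb}\frac{1}{2n}\sum_{i=1}^n\Big(y_i-b-\sum_{v\in V}\langle f_v,\Phi_v(x_i)\rangle\Big)^2 .
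\end{equation}
The hull selected by $f$ is the hull of its support, that is, $\{v: f_{\des(v)}\neq0\}$.

We write $\bS_{vw}$ for the cross-covariance operator of $\Phi_v(X)$ and $\Phi_w(X)$. The correlation operators \citep{baker} are defined by $\bS_{vw}=\bS_{vv}^{1/2}\bC_{vw}\bS_{ww}^{1/2}$, where $\bC_{vv}=\idm$ and, for $v\neq w$, $\bC_{vw}=\bC_{wv}^\ast$ vanishes on $\ker\bS_{ww}$. For finite $K$, the operator $\bC_{KK}$ is positive semi-definite.

\section{Theoretical Analysis in High Dimension}
\label{sec:consistency}

In this section, we state the consistency theorem and compare it with its original form.

\subsection{Hull Consistency Condition}

We work under the assumptions of \citet{bach09}, leaving out a compactness requirement that we do not need:
\begin{itemize}
\item[\textbf{(A0)}] \emph{Graph and weights}: $V$ has $\num(V)$ connected components, with one source each, and its out-degrees are at most $\deg(V)-1$. Sources have weight $d_r\in(0,1]$, and $d_v=\beta^{\depth(v)}$ elsewhere, with $\beta>1$.
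\item[\textbf{(A1)}] \emph{Sparse model}: given $X$, the response $Y$ is Gaussian with variance $\sigma^2>0$ and mean $\mathbf{b}+\sum_{w\in\W}\langle\f_w,\Phi_w(X)\rangle$. The finite non-empty set $\W$ is the hull of the support of $\f$.
\item[\textbf{(A2)}] \emph{Bounded features}: $\|\Phi_v(X)\|\leqslant1$ almost surely, for every $v\in V$.
\item[\textbf{(A3)}] \emph{Invertible correlation}: the bottom $\kappa$ of the spectrum of $\bC_{\W\W}$ is positive.
\item[\textbf{(A4)}] \emph{Smoothness}: $\f_w=\bS_{ww}\h_w$ with $\|\h_w\|\leqslant1$, for every $w\in\W$.
\item[\textbf{(A5)}] \emph{Eigenvalue decay}: $\tr\bS_{ww}^{1/2}\leqslant C_{1/2}$, for every $w\in\W$.
\end{itemize}
Let $S=\Diag(\bS_{ww})_\W$. For $w\in\W$ and $v\in\W^c$, we define
\begin{equation}
\label{eq:s}
a_w=\frac{1}{d_r}\sum_{v'\in\anc(w)}\frac{d_{v'}}{\|\f_{\des(v')}\|},
\quad
\bs_w=d_ra_w\bS_{ww}^{1/2}\h_w,
\quad
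\pi_v=\bS_{vv}^{1/2}\bC_{v\W}\bC_{\W\W}^{-1}\bs .
\end{equation}
The consistency condition bears on $\pi$, which is the limit of a population ridge problem as the regularization vanishes. The distance to this limit is controlled by the usual approximation error $B(\mu)\geqslant0$, given by
\begin{equation}
\label{eq:B}
B(\mu)^2=\min_{x\in\F_\W}\ \big\|\bC_{\W\W}^{1/2}\big(S^{1/2}x-d_r^{-1}\bC_{\W\W}^{-1}\bs\big)\big\|^2+\mu\langle x,ax\rangle .
\end{equation}
It depends only on the relevant kernels. \citet[Appendix~B.7]{bach09} handles this step through the following property:
\begin{itemize}
\item[\textbf{(R)}] \emph{Range condition}: $a\f_\W=\bS_{\W\W}x_0$ for some $x_0$ with $\|x_0\|\leqslant\kappa^{-1}\|a\|_\op\|\h_\W\|$.
\end{itemize}
We can now state the result (see proof in Appendix~\ref{app:proof}):

\begin{theorem}[Hull consistency]
\label{thm:main}
Assume \emph{\textbf{(A0-5)}} and $\Omega^\ast_{\W^c}(\pi)\leqslant1-\eta$, with $\eta>0$. Let $\nu=\min_{w\in\W}\|\Diag(\bS_{vv})_{\des(w)}\f_{\des(w)}\|$, $\omega=\Omega(\f)d_r^{-2}$, $\theta=\eta/30$, and
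$$
\gamma(V)=\frac{4\log(2\,\num(V))}{(1-\beta^{-1})^2}+\frac{4\log\deg(V)}{(\log\beta)^3},
$$
$$
c_1=\frac{\theta^4\kappa^2\nu^{11}}{(72\,C_{1/2})^6},\qquad
c_2=\frac{\theta^2\kappa\nu^4}{9},\qquad
c_3=\frac{\theta\nu^8}{144}.
$$
Suppose that
\begin{equation}
\label{eq:interval}
\mu=\lambda\Omega(\f)d_r\in\bigg[\frac{2\sigma\gamma(V)^{1/2}}{\eta\,n^{1/2}},\ \frac{c_1}{\omega^{11/2}|\W|^{7/2}}\bigg]
\end{equation}
and that $B(\mu)\leqslant\theta$. Then every minimizer of \eq{hkl} selects the hull $\W$, except with probability at most
\begin{equation}
\label{eq:bound}
\exp\Big(\!-\frac{\eta^2\mu^2n}{8\sigma^2}\Big)
+\exp\Big(\gamma(V)-c_2\frac{\mu n}{\omega^3|\W|^3}\Big)
+\exp\Big(\!-c_3\frac{\mu^{3/2}n}{\sigma^2\omega^7|\W|^4}\Big).
\end{equation}
The inequality $B(\mu)\leqslant\theta$ always holds for small enough $\mu$. Under \emph{\textbf{(R)}}, it holds on the whole interval in \eq{interval}.
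\end{theorem}

\paragraph{Low-dimensional settings.}
For a fixed graph and distribution, the hull is consistently estimated whenever $\lambda\to0$ and $\lambda n^{1/2}\to\infty$. This does not require \textbf{(R)}.

\paragraph{High-dimensional settings.}
Fix the relevant part of the model, together with $\sigma$, $\eta$ and a small enough $\mu$, and let the graph grow. The bound is exponentially small in $n$ once $n$ exceeds a constant times $\gamma(V)$, again without \textbf{(R)}. For the directed grid on $p$ variables we have $\gamma(V)=O(\log p)$, so $p$ may be exponential in $n$.

\paragraph{Sharper exponents.}
We have kept the original powers of $\mu$, $\omega$ and $|\W|$ to ease comparison. Proposition~\ref{prop:tails} gives more: $|\W|^2$ in the second term, and $\exp(-(\theta\nu)^{2/3}\mu^{4/3}n/(144\sigma^2))$ for the third.

\subsection{Comparison with the Original Statement}
\label{sec:compare}

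Theorem~\ref{thm:main} departs from Theorem~7 of \citet{bach09} in the following places.
\begin{itemize}
\item[(a)] The factor $\bS_{ww}^{1/2}$ in $\bs_w$ is missing from the original statement, although it is present in the original proof.
\item[(b)] The margin $\eta$ appears in the lower end of the interval and in the first term of \eq{bound}. The numerical constants $2$ and $8$ are unchanged.
\item[(c)] The second term contains $\gamma(V)$, which pays for chance correlations between relevant and irrelevant features. This matters only for small noise. Indeed, \eq{interval} implies $\gamma(V)\leqslant\frac{\eta^2}{4\sigma^2}\cdot\frac{c_2\mu n}{\omega^3|\W|^3}$ (see \eq{mu}), so for $\sigma\geqslant\eta$ we may delete $\gamma(V)$ and replace $c_2$ by $3c_2/4$.
\item[(d)] The original proof uses \textbf{(R)}, which is not among the stated assumptions and does not follow from them. We ask for the weaker condition $B(\mu)\leqslant\theta$.
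\end{itemize}

\section{Examples}
\label{sec:examples}

In this section, we show that each amendment is needed even when the other three are made, whatever the choice of $c_1,c_2,c_3$ as positive functions of $\kappa,\nu,\eta,C_{1/2}$. The examples play no part in the proof of Theorem~\ref{thm:main}.

The graph has no edges, $d_r=1$ and $\beta=2$, so hulls are supports and $\gamma(V)=16\log(2|V|)$. The $\xi_j$ are independent uniform signs. Unless stated otherwise, $\sigma=1$ and $\h_w=1$. In the first three examples $\bS_{\W\W}$ is diagonal, so \textbf{(R)} holds with $x_0=a\h_\W$. With $\tau=\lambda\Omega(\hf)$, a minimizer $\hf$ satisfies $\|\nabla_vL(\hf)\|\leqslant\tau$ for all $v$, with equality on its support.

\paragraph{(a) Definition of $\bs$.}
Let $\W=\{1,2\}$, $\Phi_1=\xi_1/10$, $\Phi_2=\xi_2/5$ and $\Phi_3=4\Phi_2-2\Phi_1$. Without the factor $\bS_{ww}^{1/2}$, we would have $\bs=(100,25)$ and $\pi_3=-\frac{2}{10}\cdot100+\frac45\cdot25=0$, and the bound would tend to zero for fixed $\mu$ and $n\to\infty$. But a minimizer with support $\W$ would have $|\nabla_3L|=|4\nabla_2L-2\nabla_1L|\geqslant2\tau>\tau$. Selection thus always fails.

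\paragraph{(b) Dependence on the margin.}
Let $\W=\{0\}$, $\Phi_0=\xi_0/2$ and $\Phi_j=(1-\eta)\Phi_0+\xi_j/2$ for $j=1,\dots,p$, so that $\pi_j=1-\eta$. Take $\mu=Mn^{-1/2}$ and $n\to\infty$; the last two terms of \eq{bound} then vanish. The minimizer restricted to $\W$ is a one-dimensional ridge estimate, which converges to $\f_0$. At this point $n^{1/2}\tau\to M$, and by the central limit theorem the $-n^{1/2}\nabla_jL$ converge jointly to $(1-\eta)M+\zeta_j/2$, with independent standard normal $\zeta_j$ \citep[compare][Section~2]{bach08a}. The probability of success is therefore asymptotically at most $\P(\zeta_1\leqslant2\eta M)^p$.

For $p=1$ and $M=2\gamma(V)^{1/2}/\eta$, this is a constant less than one, whereas $e^{-M^2/8}\to0$ as $\eta\to0$. Hence $\eta$ is needed in the first term. For $\eta=1/16$ and $M=2\gamma(V)^{1/2}$, it equals $\P(\zeta_1\leqslant\sqrt{\log(2p+2)})^p$, which tends to zero as $p\to\infty$, and so does $e^{-\eta^2M^2/8}$. Hence $\eta$ is needed in the interval.

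\paragraph{(c) Small noise.}
Let $\W=\{0\}$, $\Phi_0=\xi_0/2$ and $\Phi_j=\xi_j$ for $j=1,\dots,p$, so that $\eta=1$. Fix $n$ and a small $\mu$, and let $p\to\infty$ with $\sigma=\mu n^{1/2}/(2\gamma(V)^{1/2})$. With probability $1-(1-2^{-n})^p\to1$, some $\Phi_j$ equals $2\Phi_0$ on the sample. It then provides the same fit with half the norm, and selection fails. Without $\gamma(V)$ in its second term, the bound would converge to a number less than one.

\paragraph{(d) Approximation error.}
Let $\W=\{1,2\}$, $\h_2=(1,0)$ and, for $\alpha\in(0,1]$,
$$
\Phi_1=\tfrac14\xi_1,\qquad
\Phi_2=\tfrac14\big(\xi_2,\ \alpha(\xi_1+\xi_3)\big),\qquad
\Phi_3=\tfrac14(\xi_1+\xi_2+2\xi_3).
$$
We have $a\f_\W=(1,1,0)$ and $\bS_{3\W}\bS_{\W\W}^{-1}=(-1,1,2/\alpha)$, and $\pi_3$ is their inner product, which is zero. The values $\eta=C_{1/2}=1$, $\kappa=1-2^{-1/2}$, $\nu=1/256$ and $\omega=1/8$ are valid for all $\alpha$. Fix a small $\mu$ and let $n\to\infty$ with $\alpha=1/n$, so that the bound tends to zero. Up to a constant, the objective restricted to $\W$ converges in probability, uniformly on bounded sets, to
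$$
\tfrac1{32}\big(f_1-\tfrac1{16}\big)^2+\tfrac1{32}\big(f_{2,1}-\tfrac1{16}\big)^2+\tfrac\lambda2\big(|f_1|+\|f_2\|\big)^2 .
$$
By convexity, the restricted minimizers converge to the unique minimizer $(y,y,0)$ of this function, where $\frac1{16}(\frac1{16}-y)=2\lambda y>0$. Thus $\tau\to2\lambda y$ while $-\nabla_3L\to4\lambda y$, and selection fails with probability tending to one.

\section{Conclusion}

We have derived hull consistency for hierarchical kernel learning from one deterministic estimate and three tail bounds. The original statement needs four amendments, and its main consequence survives them: non-linear variable selection remains possible among exponentially many variables. The size of the graph enters the proof only through a geometric series, which suggests that the same argument may apply to other families of overlapping groups in Hilbert spaces.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
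\label{app:proof}

In this appendix, we define three events, bound the probability that they fail, and show that the right hull is selected when all three hold.

\subsection{Notations}

Dividing all weights by $d_r$ and multiplying $\lambda$ by $d_r^2$ changes none of $J$, $\mu$, $a$, $B$ and $\Omega_{\W^c}^\ast(\pi)$. Keeping the original value of $\omega$, we may thus assume
$$
d_r=1,\qquad d_v\geqslant\beta^{\depth(v)}\geqslant1,\qquad \mu=\lambda\Omega(\f),\qquad \Omega(\f)\leqslant\omega .
$$
Write $m=|\W|$, $\gamma=\gamma(V)$, $g=a\f_\W$ and $N_v=\|\f_{\des(v)}\|$. For $v\in\W$ we have $\nu\leqslant N_v\leqslant m^{1/2}$, and $\sum_{v\in\W}d_vN_v\leqslant\omega$. It follows that, for $w\in\W$ and $v\in\anc(w)$,
\begin{equation}
\label{eq:a}
m\nu\leqslant\omega,\qquad
m^{-1/2}\leqslant\frac{d_v}{N_v}\leqslant a_w\leqslant\frac{\omega}{\nu^2},\qquad
\sum_{w\in\W}\frac{d_w^2}{a_w}\leqslant\omega .
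\end{equation}
We have $\kappa,\eta\leqslant1$, and $\nu>0$ by \textbf{(A1)} and \textbf{(A4)}. Taking $w\in\W$ with no child in $\W$ gives $\nu\leqslant\|\bS_{ww}\|_\op^2\leqslant\min\{1,C_{1/2}^4\}$. Together with $\omega\geqslant m\nu$, the upper end of \eq{interval} therefore implies
\begin{equation}
\label{eq:mu}
\mu\leqslant\frac{\theta^2\kappa^2\nu^7}{(12\,\omega m)^3}
\qquad\mbox{and}\qquad
\mu\leqslant\frac{(\theta\nu)^4}{(72\,C_{1/2})^6m^{15/2}} .
\end{equation}
We set
$$
G=\frac{m^{1/2}\omega}{\kappa^{1/2}\nu^2}\geqslant1,
\qquad
r=\frac12(\theta\nu\mu^2)^{1/3}.
$$
The first bound in \eq{mu} gives $\mu\leqslant\theta\nu/(12G)^3$, that is, $6\mu G\leqslant r$. In particular, $\mu\leqslant\nu\leqslant\min\{1,\omega\}$.

Let $\bar\Phi_v$ be the empirical mean of $\Phi_v$, and define $T_v:\F_v\to\rb^n$ by $(T_vx)_i=n^{-1/2}\langle x,\Phi_v(x_i)-\bar\Phi_v\rangle$. The empirical covariances are $\hS_{vw}=T_v^\ast T_w$, with $\tr\hS_{vv}\leqslant1$, and we write $E=\hS-\bS$. The noise vector is $\sigma\varepsilon$, where $\varepsilon$ is standard normal in $\rb^n$ and independent of the design. With $q_v=\sigma n^{-1/2}T_v^\ast\varepsilon$, we have $\nabla L(f)=\hS(f-\f)-q$.

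On $\F_\W$, we use the ridge operators and the pair of dual norms
$$
Q=\bS_{\W\W}+\mu a,\quad \hQ=\hS_{\W\W}+\mu a,\qquad
|x|=\|\hQ^{1/2}x\|,\quad |y|_\ast=\|\hQ^{-1/2}y\| .
$$
Since $\hQ\succcurlyeq\mu a$ and $\|\hS_{v\W}x\|\leqslant\|T_\W x\|\leqslant|x|$, we have
\begin{equation}
\label{eq:norms}
\mu\langle x,ax\rangle\leqslant|x|^2,\qquad
|y|_\ast^2\leqslant\sum_{w\in\W}\frac{\|y_w\|^2}{\mu a_w},\qquad
\|\hS_{v\W}\hQ^{-1}y\|\leqslant|y|_\ast .
\end{equation}

\subsection{Population Ridge Problem}

Define $U:\rb^\W\to\F_\W$ by $Ut=Q^{-1}(tg)$. Let $u=Q^{-1}g$ be the image of the vector of ones.

\begin{lemma}
\label{lemma:pop}
We have $\|Q^{1/2}U\|_\op\leqslant Gm^{-1/2}$, and $\|\bS_{v\W}u-\pi_v\|\leqslant B(\mu)$ for $v\in\W^c$. Moreover, $B(\mu)\to0$ as $\mu\to0$, and \emph{\textbf{(R)}} and \eq{mu} imply $B(\mu)\leqslant\theta$.
\end{lemma}
\begin{proof}
By \textbf{(A4)}, \eq{a} and $\kappa S\preccurlyeq\bS_{\W\W}\preccurlyeq Q$,
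$$
\langle tg,x\rangle\leqslant\sum_{w\in\W}|t_w|a_w\|\bS_{ww}^{1/2}x_w\|\leqslant Gm^{-1/2}\|t\|\,\|Q^{1/2}x\| .
$$
Taking $x=Ut$ proves the first claim.

Since $S^{1/2}\bs=g$, the minimum in \eq{B} is attained at $u$. With $y=S^{1/2}u-\bC_{\W\W}^{-1}\bs$, we have $\bS_{v\W}u-\pi_v=\bS_{vv}^{1/2}\bC_{v\W}y$. Positivity of $\bC$ on $\W\cup\{v\}$ gives $\|\bC_{v\W}y\|\leqslant\|\bC_{\W\W}^{1/2}y\|\leqslant B(\mu)$, which proves the second claim.

The self-adjoint operator $\bC_{\W\W}$ is the identity on $\ker S$, so both it and its inverse preserve $(\ker S)^\perp$. Thus $\bC_{\W\W}^{-1}\bs$ lies in the closure of the range of $S^{1/2}$, and $B(\mu)\to0$. Under \textbf{(R)}, the vector $\bC_{\W\W}S^{1/2}x_0-\bs$ lies in $(\ker S)^\perp$ and is annihilated by $S^{1/2}$, so it is zero. Taking $x=x_0$ in \eq{B} yields $B(\mu)^2\leqslant\mu\|a\|_\op^3m/\kappa^2\leqslant\mu\omega^3m/(\kappa^2\nu^6)\leqslant\theta^2$.
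\end{proof}

\subsection{Concentration Inequalities}

Let $z_v=q_v-\hS_{v\W}\hQ^{-1}q_\W$ and $\delta=\theta(\mu/(m\omega))^{1/2}$. The three events are
\begin{eqnarray*}
\Ev_1&=&\big\{\|z_v\|\leqslant\tfrac56\eta\mu d_v\mbox{ for all }v\in\W^c\big\},\\
\Ev_2&=&\big\{\|E_{v\W}U\|_\op\leqslant\delta d_v\mbox{ for all }v\in V\big\},\\
\Ev_3&=&\big\{|q_\W|_\ast\leqslant r/3\big\}.
\end{eqnarray*}
We use Bernstein's inequality in the following form, a standard consequence of the Bennett bound of \citet[Theorem~3.4]{pinelis}. If $\xi_1,\dots,\xi_n$ are i.i.d.~centered vectors in a Hilbert space, with $\|\xi_i\|\leqslant R$ and $\E\|\xi_i\|^2\leqslant s^2$, then for $t>0$,
\begin{equation}
\label{eq:bernstein}
\P\Big(\Big\|\frac1n\sum_{i=1}^n\xi_i\Big\|\geqslant t\Big)\leqslant2\exp\Big(-\frac{nt^2}{2s^2+2Rt/3}\Big).
\end{equation}

\begin{proposition}[Tail bounds]
\label{prop:tails}
We have
$$
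\P(\Ev_1^c)\leqslant e^{-\eta^2\mu^2n/(8\sigma^2)},\qquad
\P(\Ev_2^c)\leqslant e^{\gamma-c_2\mu n/(\omega^3m^2)},\qquad
\P(\Ev_3^c)\leqslant e^{-nr^2/(36\sigma^2)} .
$$
\end{proposition}
\begin{proof}
\emph{Summing over the graph.} At most $\num(V)(\deg(V)-1)^k$ vertices have depth $k$. For each of them, $d_v\geqslant\beta^k\geqslant\max\{1,\frac23(k\log\beta)^3\}$, so that $e^{-\gamma d_v/2}\leqslant(2\,\num(V))^{-2}\deg(V)^{-4k/3}$. Since $(y-1)y^{-4/3}\leqslant1/2$ for $y\geqslant1$, a geometric series gives $\sum_ve^{-\gamma d_v/2}\leqslant1/2$. As $d_v\geqslant1$, we obtain
\begin{equation}
\label{eq:union}
\sum_{v\in V}2e^{-\rho d_v}\leqslant e^{\gamma/2-\rho}\qquad\mbox{for all }\rho\geqslant\gamma/2 .
\end{equation}

\emph{First event.} Let $H=T_\W\hQ^{-1}T_\W^\ast$, so that $\idm-H=(\idm+T_\W(\mu a)^{-1}T_\W^\ast)^{-1}$ and $z_v=\sigma n^{-1/2}T_v^\ast(\idm-H)\varepsilon$. Given the design, $n\|z_v\|^2/\sigma^2$ is a combination of $\chi^2_1$ variables, with non-negative weights whose sum is at most $\tr\hS_{vv}\leqslant1$. By Jensen's inequality, $\E\exp(\frac38n\|z_v\|^2/\sigma^2)\leqslant\E\exp(\frac38\chi_1^2)=2$. Since $\frac38(\frac56)^2\geqslant\frac14$, Markov's inequality gives
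$$
\P\big(\|z_v\|>\tfrac56\eta\mu d_v\big)\leqslant2e^{-\rho d_v},\qquad\rho=\frac{\eta^2\mu^2n}{4\sigma^2}.
$$
By \eq{interval}, $\rho\geqslant\gamma$, so \eq{union} bounds the sum over $v$ by $e^{-\rho/2}$.

\emph{Second event.} The centered vector $Z=U^\ast(\Phi_\W(X)-\E\Phi_\W(X))$ satisfies, by Lemma~\ref{lemma:pop}, $Q\succcurlyeq\mu a$ and \eq{a},
$$
\E\|Z\|^2=\tr U^\ast\bS_{\W\W}U\leqslant G^2,\qquad
\|Z\|\leqslant M:=2G\Big(\frac{\omega}{m\mu}\Big)^{1/2}.
$$
Denoting by $Z_i$ its value at $x_i$, we have
$$
E_{v\W}U=\frac1n\sum_{i=1}^n\big(\Phi_v(x_i)\otimes Z_i-\E[\Phi_v(X)\otimes Z]\big)-\bar\Phi_v\otimes\frac1n\sum_{i=1}^nZ_i .
$$
Apply \eq{bernstein} to both averages (the first in the Hilbert--Schmidt norm), with $s=G$, $R=2M$ and $t=\delta d_v/2$. Since $\|\bar\Phi_v\|\leqslant1$ and $\frac83M\delta\leqslant\frac{16}{3}\theta G\leqslant G^2$, we get
$$
\P\big(\|E_{v\W}U\|_\op>\delta d_v\big)\leqslant4e^{-\rho d_v},\qquad
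\rho=\frac{n\delta^2}{9G^2}=\frac{c_2\mu n}{\omega^3m^2}.
$$
If $\rho\geqslant\gamma$, \eq{union} bounds the sum over $v$ by $2e^{\gamma/2-\rho}\leqslant e^{\gamma-\rho}$. Otherwise, the claim is trivial.

\emph{Third event.} Choose an orthonormal basis of $\F_\W$ made of eigenvectors of the blocks $\bS_{ww}$, and let $\psi_j(X)$ be the coordinates of $(\mu a)^{-1/2}(\Phi_\W(X)-\E\Phi_\W(X))$. Using in turn \textbf{(A5)} with \eq{a}, the second bound in \eq{mu}, and $n\mu^2\geqslant\sigma^2$,
\begin{equation}
\label{eq:roots}
\sum_j(\E\psi_j^2)^{1/2}\leqslant\frac{C_{1/2}\,m^{5/4}}{\mu^{1/2}}\leqslant\frac{r^2}{18\mu^2}\leqslant\rho:=\frac{nr^2}{18\sigma^2}.
\end{equation}
Let $\Psi_{ij}=n^{-1/2}\psi_j(x_i)$. Then $T_\W(\mu a)^{-1}T_\W^\ast=\Pi\Psi\Psi^\top\Pi$, where $\Pi$ is the centering projection of $\rb^n$. We have $n|q_\W|_\ast^2/\sigma^2=\varepsilon^\top H\varepsilon$, and integrating over $\varepsilon$ gives
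$$
\big(\E_\varepsilon\,e^{\varepsilon^\top H\varepsilon/2}\big)^2=\det(\idm-H)^{-1}\leqslant\det(\idm+\Psi\Psi^\top)=\sum_{|I|=|K|}(\det\Psi_{IK})^2,
$$
where the last step is the Cauchy--Binet formula. The rows of $\Psi$ are i.i.d. For $|I|=|K|=k$, expanding both determinants and then using Hadamard's inequality thus yields
$$
\E(\det\Psi_{IK})^2=\frac{k!}{n^k}\det(\E\psi_j\psi_l)_{j,l\in K}\leqslant\frac{k!}{n^k}\prod_{j\in K}\E\psi_j^2 .
$$
There are at most $n^k/k!$ choices of $I$. Hence $\E\det(\idm+\Psi\Psi^\top)\leqslant\prod_j(1+\E\psi_j^2)\leqslant e^\rho$, by \eq{roots} and $1+y^2\leqslant e^y$ for $y\geqslant0$. By Jensen's inequality, $\E e^{\varepsilon^\top H\varepsilon/2}\leqslant e^{\rho/2}$, and so $\P(\Ev_3^c)=\P(\varepsilon^\top H\varepsilon/2>\rho)\leqslant e^{-\rho/2}$.
\end{proof}

\subsection{Localization of the Reduced Solution}

From now on, we assume that $\Ev_1$, $\Ev_2$ and $\Ev_3$ hold. Let $t\in[-1,1]^\W$. By $\Ev_2$, we have $\|E_{v\W}Ut\|\leqslant\theta(\mu/\omega)^{1/2}d_v$. With $\mu\leqslant\omega$, \eq{norms} and \eq{a}, this gives
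\begin{equation}
\label{eq:E}
\|E_{v\W}Ut\|\leqslant\theta d_v,\qquad |E_{\W\W}Ut|_\ast\leqslant\theta .
\end{equation}
Since $\hQ=Q+E_{\W\W}$, Lemma~\ref{lemma:pop} yields $|Ut|^2\leqslant G^2+\theta|Ut|$, and thus $|Ut|\leqslant G+\theta$. From $tg=\hQ Ut-E_{\W\W}Ut$, we obtain
\begin{equation}
\label{eq:g}
\mu|tg|_\ast\leqslant\mu(G+2\theta)\leqslant r/3\qquad\mbox{for all }t\in[-1,1]^\W .
\end{equation}

Let $J_\W$ be the restriction of $J$ to $\F_\W$. It is convex, continuous and coercive, so it has a minimizer. The next proposition is the main step.

\begin{proposition}[Cubic remainder]
\label{prop:cubic}
Let $f=\f_\W+\Delta$ with $|\Delta|\leqslant r$. Then $\|f_{\des(v)}\|>(1-\theta)N_v$ for all $v\in\W$, and
\begin{equation}
\label{eq:gradient}
\nabla J_\W(f)=\hQ\Delta-q_\W+\mu g+e,\qquad|e|_\ast\leqslant\frac{8r^3}{\mu\nu}=\theta\mu .
\end{equation}
Moreover, every minimizer of $J_\W$ lies in this ball.
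\end{proposition}
\begin{proof}
Let $\alpha=2r^2/(\mu\nu)=\theta\mu/(4r)\leqslant\theta/24$, and fix $v\in\W$. On $\des(v)\cap\W$ we have $a_w\geqslant1/N_v$. Hence $\|\Delta_{\des(v)}\|^2\leqslant N_v\langle\Delta,a\Delta\rangle$, and $\f_{\des(v)}$, padded with zeros, equals $N_v\,tg$ for some $t\in[0,1]^\W$. By \eq{g} and \eq{norms},
$$
\big|\,\|f_{\des(v)}\|^2-N_v^2\,\big|\leqslant2N_v|tg|_\ast|\Delta|+N_v\langle\Delta,a\Delta\rangle\leqslant\frac{5N_vr^2}{3\mu}\leqslant\alpha N_v^2 .
$$
All ratios $\|f_{\des(v)}\|/N_v$, and therefore $\Omega(f)/\Omega(\f)$, thus lie in $[1-\alpha,1+\alpha]$. This proves the first claim and shows that the penalty is differentiable at $f$. Block $w$ of its gradient is
$$
\lambda\Omega(f)\sum_{v\in\anc(w)}\frac{d_v}{\|f_{\des(v)}\|}\,f_w=\mu(1+t'_w)a_wf_w,\qquad|t'_w|\leqslant\frac{2\alpha}{1-\alpha}\leqslant3\alpha .
$$
This gives \eq{gradient} with $e=\mu t'g+\mu t'a\Delta$, since by \eq{g} and \eq{norms},
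$$
|e|_\ast\leqslant3\alpha\,(r/3+r)=4\alpha r=\theta\mu .
$$
Finally, on the sphere $|\Delta|=r$, the event $\Ev_3$ and \eq{g} give
$$
\langle\nabla J_\W(f),\Delta\rangle\geqslant r\,(r-r/3-r/3-\theta\mu)>0 .
$$
By convexity, $J_\W$ is strictly increasing beyond the sphere along every ray from $\f_\W$. No minimizer can therefore lie outside the ball.
\end{proof}

\subsection{Optimality for the Full Problem}

Let $\hf=\f+\Delta$ be a minimizer of $J_\W$, padded with zeros, and let $\tau=\lambda\Omega(\hf)$. By Proposition~\ref{prop:cubic}, $\hf$ selects the hull $\W$, we have $\tau>(1-\theta)\mu$, and $\hQ\Delta=q_\W-\mu g-e$. Substituting $g=\hQ u-E_{\W\W}u$ and using $-\nabla_vL(\hf)=q_v-\hS_{v\W}\Delta$, we get, for $v\in\W^c$,
\begin{multline*}
-\nabla_vL(\hf)-\mu\pi_v=z_v+\mu(\bS_{v\W}u-\pi_v)+\mu E_{v\W}u\\
+\hS_{v\W}\hQ^{-1}(e-\mu E_{\W\W}u).
\end{multline*}
The first term has norm at most $\frac56\eta\mu d_v$ by $\Ev_1$, the second at most $\theta\mu$ by Lemma~\ref{lemma:pop}, and the third at most $\theta\mu d_v$ by \eq{E}. The last has norm at most $2\theta\mu$ by \eq{norms}, \eq{E} and \eq{gradient}. Since $\Omega_{\W^c}(f_{\W^c})\geqslant\sum_{v\in\W^c}d_v\|f_v\|$, we have $\Omega_{\W^c}^\ast(y)\leqslant\sup_v\|y_v\|/d_v$. Therefore
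\begin{equation}
\label{eq:strict}
\Omega^\ast_{\W^c}\big(\nabla_{\W^c}L(\hf)\big)\leqslant\mu\big(1-\eta+\tfrac56\eta+4\theta\big)=(1-\theta)\mu<\tau .
\end{equation}

For any $f$, we have $\Omega(f)\geqslant\Omega_\W(f_\W)+\Omega_{\W^c}(f_{\W^c})$. Moreover, $\nabla_\W L(\hf)=-\tau\nabla\Omega_\W(\hf_\W)$. Convexity of $L$, of the square and of $\Omega_\W$ then gives
\begin{eqnarray*}
J(f)-J(\hf)&\geqslant&\langle\nabla L(\hf),f-\hf\rangle+\tau\big(\Omega(f)-\Omega(\hf)\big)\\
&\geqslant&\big[\tau-\Omega^\ast_{\W^c}\big(\nabla_{\W^c}L(\hf)\big)\big]\,\Omega_{\W^c}(f_{\W^c}).
\end{eqnarray*}
By \eq{strict}, $\hf$ minimizes $J$, and every minimizer of $J$ vanishes on $\W^c$. Every minimizer of $J$ is thus a minimizer of $J_\W$, and selects the hull $\W$ by Proposition~\ref{prop:cubic}.

\subsection{Probability of Selecting a Wrong Hull}

A wrong hull can only be selected on $\Ev_1^c\cup\Ev_2^c\cup\Ev_3^c$. The first two bounds of Proposition~\ref{prop:tails} are at most the first two terms of \eq{bound}. For the third, $\mu\leqslant1$, $\theta\nu\leqslant1$ and $\omega\geqslant\nu$ give
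$$
\frac{r^2}{36}=\frac{(\theta\nu)^{2/3}\mu^{4/3}}{144}\geqslant\frac{\theta\nu\mu^{3/2}}{144}\geqslant\frac{c_3\mu^{3/2}}{\omega^7m^4}.
$$
The two claims about $B(\mu)$ were shown in Lemma~\ref{lemma:pop}. This proves Theorem~\ref{thm:main}.\hfill\BlackBox

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem[Bach(2008a)]{bach08a}
F.~Bach. Consistency of the group Lasso and multiple kernel learning. \emph{Journal of Machine Learning Research}, 9:1179--1225, 2008a.

\bibitem[Bach(2008b)]{bach08b}
F.~Bach. Exploring large feature spaces with hierarchical multiple kernel learning. In \emph{Advances in Neural Information Processing Systems}, 2008b.

\bibitem[Bach(2009)]{bach09}
F.~Bach. High-dimensional non-linear variable selection through hierarchical kernel learning. arXiv:0909.0844, 2009.

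\bibitem[Baker(1973)]{baker}
C.~R. Baker. Joint measures and cross-covariance operators. \emph{Transactions of the American Mathematical Society}, 186:273--289, 1973.

\bibitem[Caponnetto and De~Vito(2007)]{caponnetto}
A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Foundations of Computational Mathematics}, 7:331--368, 2007.

\bibitem[Guo et~al.(2023)]{guo}
X.~Guo, Y.~Li, and T.~Hsing. Variable selection and minimax prediction in high-dimensional functional linear models. arXiv:2310.14419, 2023.

\bibitem[Jenatton et~al.(2011)]{jenatton}
R.~Jenatton, J.-Y. Audibert, and F.~Bach. Structured variable selection with sparsity-inducing norms. \emph{Journal of Machine Learning Research}, 12:2777--2824, 2011.

\bibitem[Lee et~al.(2013)]{lee}
J.~D. Lee, Y.~Sun, and J.~E. Taylor. On model selection consistency of regularized M-estimators. arXiv:1305.7477, 2013.

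\bibitem[Negahban et~al.(2012)]{negahban}
S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, and B.~Yu. A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. \emph{Statistical Science}, 27:538--557, 2012.

\bibitem[Pinelis(1994)]{pinelis}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22:1679--1706, 1994. arXiv:1208.2200.

\bibitem[Seeger et~al.(2008)]{seeger}
M.~W. Seeger, S.~M. Kakade, and D.~P. Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Transactions on Information Theory}, 54:2376--2382, 2008.

\bibitem[Suzuki et~al.(2011)]{suzuki}
T.~Suzuki, R.~Tomioka, and M.~Sugiyama. Sharp convergence rate and support consistency of multiple kernel learning with sparse and dense regularization. arXiv:1103.5201, 2011.

\bibitem[van~der Vaart(1965)]{vaart}
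H.~R. van~der Vaart. A note on Wilks' internal scatter. \emph{Annals of Mathematical Statistics}, 36:1308--1312, 1965.

\bibitem[Wainwright(2009)]{wainwright}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55:2183--2202, 2009.

\bibitem[Zhao and Yu(2006)]{zhaoyu}
P.~Zhao and B.~Yu. On model selection consistency of Lasso. \emph{Journal of Machine Learning Research}, 7:2541--2563, 2006.

\bibitem[Zhao et~al.(2009)]{cap}
P.~Zhao, G.~Rocha, and B.~Yu. The composite absolute penalties family for grouped and hierarchical variable selection. \emph{Annals of Statistics}, 37:3468--3497, 2009.

\end{thebibliography}

\end{document}
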